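# “Would the other drug have worked instead?” The Sample Complexity of Counterfactuals in Positive ProbLog Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An acyclic ProbLog program without negation can be reconstructed from its dependency graph and its distribution, so a perfectly learned program answers counterfactual queries correctly. We ask how accurate the learning has to be. For queries that only switch propositions on, or only off, polynomially many observations suffice. Queries that switch one proposition on and another off are harder. For programs on $n$ propositions without near-certainties, we determine the sample complexity up to a constant factor in the exponent, for any number of parents and clauses. At constant accuracy it is $n^{\Theta(\log n)}$, and it becomes polynomial if the hidden program has polynomially many clauses. The upper bounds follow from a robust reconstruction theorem that does not depend on the learning algorithm.

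## 1 Introduction

People often judge a decision by comparing it with an alternative. A patient may wonder what would have happened if she had taken a second drug *as well*, or if she had taken it *instead*. Both questions can be put to a ProbLog program [8]. Rückschloß and Weitkämper [13] show that an acyclic positive program in normal form is determined by its class dependency graph and its distribution. They conclude that perfect learning from observations yields correct counterfactuals, and they sketch an estimator whose complexity is exponential in the number of parents. But does a program with almost the right distribution give almost the right counterfactuals?

Let $a$ and $b$ denote that a patient takes the first and the second drug. For a tiny $\eta>0$, consider the clauses

$$0.5::a\qquad 0.5::b\qquad \eta::\mathit{relief}\qquad (1-\eta)::\mathit{relief}\leftarrow a\qquad (1-\eta)::\mathit{relief}\leftarrow b,$$

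and complete them in two ways:

$$\begin{aligned}
\mathbf P_1:&\quad 0.5::\mathit{recovery}\leftarrow a && 0.5::\mathit{recovery}\leftarrow b\\
\mathbf P_2:&\quad 0.5::\mathit{recovery}\leftarrow \mathit{relief} && 0.5::\mathit{recovery}\leftarrow a,b.
\end{aligned}$$

Except with probability at most $\eta$, relief occurs exactly if some drug is taken. In that case both programs have the same number of applicable clauses for recovery. Hence their distributions differ by at most $\eta$.

Now suppose that a patient took only the first drug and recovered. Would she have recovered with the second drug instead? The program $\mathbf P_1$ answers with probability $0.5$, and $\mathbf P_2$ with probability at least $1-\eta$.

This example relies on nearly certain clauses. In this contribution, we show that a gap between the two kinds of question remains when near-certainties are excluded, and we determine its size. Suppose there are $n$ propositions, each with at most $d$ parents and $s$ clauses. The number of observations needed to learn the counterfactuals of all plausible interventions to accuracy $\varepsilon$ is

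$$\exp\Theta\Big(\min\Big\{K+\ln s,\ K\ln\Big(e+\frac dK\Big)\Big\}\Big),\qquad K=\ln\frac n\varepsilon .$$

If the interventions only add causes, or only remove them, it is $\exp\Theta(K)$, whatever $d$ and $s$ are.

Apart from [13], the closest results reconstruct programs from exact counterfactual answers [14] or derive their causal order from the exact distribution [17]. Habib et al. [7] discuss the sensitivity of ProbLog counterfactuals to calibration errors and rare evidence. Schulman and Srivastava [15] and Bellot [2] study the instability of identifiable interventional effects. In our lower bound the effect of the intervention is easy to learn, and only the joint behaviour of the two worlds is hard.

## 2 Foundations

Here, we recall positive programs and their counterfactuals [8, 13]. We then introduce our measures of error and our assumptions.

We fix a directed acyclic graph $G$ on a set $V$ of $n\ge3$ propositions. Every $h\in V$ has a set $\mathrm{pa}(h)$ of at most $d$ parents, where $1\le d\le n$. The graph plays the role of the language bias and is known to the learner.

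A **clause** is an expression $p::h\leftarrow B$ with **effect** $h$, **causes** $B\subseteq \mathrm{pa}(h)$ and $0<p<1$. A **program** $\mathbf P$ is a set of clauses with at most one clause for each pair $(h,B)$. Thus all our programs are acyclic and positive. We put $w_{\mathbf P}(h,B):=-\ln(1-p)$, and $w_{\mathbf P}(h,B):=0$ if there is no such clause.

We identify a **world** with the set $S\subseteq V$ of its true propositions. Each clause **holds** independently with its probability. A proposition is true if some clause for it holds and has only true causes. This defines a random world $X$ with distribution $\pi_{\mathbf P}$. Given that its true parents are those in $S$, the proposition $h$ is false with probability

$$q_h^{\mathbf P}(S):=\exp\big(-f_h^{\mathbf P}(S)\big),\qquad\text{where } f_h^{\mathbf P}(S):=\sum_{B\subseteq S}w_{\mathbf P}(h,B).$$

The **weight** of $\mathbf P$ is $\max_h f^{\mathbf P}_h(V)$.

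An **intervention** $\sigma$ assigns truth values to some propositions and overrides their clauses. Evaluating the same holding clauses under $\sigma$ yields a second world $X^\sigma$, with distribution $\pi^\sigma_{\mathbf P}$. A **counterfactual query** asks for the probability that $X^\sigma$ satisfies a formula, given evidence $\mathbf e$ about $X$.

Suppose that $\sigma$ does not assign $h$, and that $S$ and $T$ are the true parents of $h$ in the two worlds. Then $h$ is false in both worlds exactly if all clauses applicable in $S$ or in $T$ fail. This has probability

$$\frac{q_h(S)\,q_h(T)}{q_h(S\cap T)}.\tag{1}$$

**Example 1.** In the introduction, $S=\{a,\mathit{relief}\}$ and $T=\{b,\mathit{relief}\}$ are both observed frequently. However, their intersection $\{\mathit{relief}\}$ is observed only with probability $\eta/4$.

We write $\mathrm{TV}$ for total variation distance. The **counterfactual error** $\mathrm{err}_\sigma(\mathbf P,\mathbf Q)$ is the total variation distance between the distributions of $(X,X^\sigma)$ under $\mathbf P$ and under $\mathbf Q$. If it is at most $\varepsilon<\pi_{\mathbf P}(\mathbf e)$, the answers to any query with intervention $\sigma$ and evidence $\mathbf e$ differ by at most $2\varepsilon/\pi_{\mathbf P}(\mathbf e)$.

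The **misfit** of $\mathbf Q$ is

$$\Delta(\mathbf P,\mathbf Q):=\max_h\ \mathbb E_{X\sim\pi_{\mathbf P}}\big|q_h^{\mathbf P}(X)-q_h^{\mathbf Q}(X)\big|\ \le\ 2\,\mathrm{TV}(\pi_{\mathbf P},\pi_{\mathbf Q}).$$

This inequality is the triangle inequality, applied through the distribution that draws the parents of $h$ from $\mathbf P$ and then $h$ from $\mathbf Q$.

An intervention is **one-sided** if it assigns the same truth value to all of its propositions. It is **$\gamma$-plausible** for $\mathbf P$ if $\pi^\sigma_{\mathbf P}(S)\le\pi_{\mathbf P}(S)/\gamma$ for all worlds $S$. This is the usual overlap condition: the data must contain worlds like those the intervention produces.

**Example 2.** In the introduction, $\mathrm{do}(b)$ is one-sided and $\frac12$-plausible. The intervention $\mathrm{do}(\neg a,b)$ is $\frac14$-plausible, but not one-sided.

Finally, for $0<\delta<1$, we call $\mathbf P$ **$\delta$-uncertain** if every $h\in V$ satisfies two conditions.

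* **(U1)** We have $q_h^{\mathbf P}(V)\ge\delta$.
* **(U2)** Each parent of $h$ is false with probability at least $\delta$, given any assignment of positive probability to the other parents of $h$.

Condition (U2) is a one-directional form of the smoothness assumptions in [1, 9]. It follows from (U1) if no parent of $h$ is a descendant of another, since a proposition is then false with probability at least $\delta$ given its non-descendants. This covers all graphs whose edges join consecutive layers. Throughout, constants in $O$, $\Omega$ and $\Theta$ depend only on $\delta$.

## 3 Results

We begin with one-sided interventions. Here the two worlds are comparable, so (1) involves no third world. This gives a quantitative form of Pearl's identification of counterfactuals under monotonicity [12, §9.2].

**Theorem 1.** *Let $\mathbf P$ and $\mathbf Q$ be programs, and let $\sigma$ be one-sided and $\gamma$-plausible for $\mathbf P$. Then $\mathrm{err}_\sigma(\mathbf P,\mathbf Q)\le 2n\,\Delta(\mathbf P,\mathbf Q)/\gamma$.*

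*Proof.* Generate $(X,X^\sigma)$ one proposition at a time in a topological order, coupling the two programs optimally for as long as they agree. The error is at most the sum over $h$ of the expected distance, under $\mathbf P$, between the two conditional distributions for $h$.

By positivity, the two worlds are nested. Let $S\subseteq T$ be the true parents of $h$ in them. If $\sigma$ does not assign $h$, its pair of truth values has three possible outcomes, with probabilities $q_h(T)$, $q_h(S)-q_h(T)$ and $1-q_h(S)$. The distance is therefore at most

$$|q_h^{\mathbf P}(S)-q_h^{\mathbf Q}(S)|+|q_h^{\mathbf P}(T)-q_h^{\mathbf Q}(T)|.$$

The same bound holds if $\sigma$ assigns $h$. By plausibility, its expectation is at most $\Delta+\Delta/\gamma\le2\Delta/\gamma$. ∎

For general interventions we have to recover the clauses themselves. This is a Möbius inversion, whose exact form can amplify errors exponentially. The next lemma is a stable substitute.

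Robust Möbius inversion over the subsets of short sets is an idea from population recovery [3, 10]. The binomial smoothing we use is due to Efron and Thisted [5]; see also [11]. Non-negativity allows us to assume sparsity of only one of the two families, so the learned program will not have to be sparse.

**Lemma 1.** *Let $\alpha_C,\beta_C\ge0$ be indexed by the subsets of a set with at most $d$ elements. Assume that at most $s\ge1$ of the $\alpha_C$ are non-zero. Put $D_A:=\sum_{C\supseteq A}(\alpha_C-\beta_C)$ and assume that*

$$\sum_C(\alpha_C+\beta_C)(1-\delta)^{-|C|}\le M\qquad\text{and}\qquad |D_A|\le\delta^{-|A|}\eta\ \text{ for all }A.$$

*Then, for every integer $\ell\ge1$,*

$$\sum_B|\alpha_B-\beta_B|\le 3M(1-\delta)^\ell+\eta\cdot\min\big\{ds\,e^{O(\ell)},\ (e+d/\ell)^{O(\ell)}\big\}.$$

*Proof.* Put $\lambda:=\sqrt{1-\delta}$ and $c_B:=\alpha_B-\beta_B$. Write $\binom m{\le r}:=\sum_{j\le r}\binom mj$. Expanding $(t+(1-t))^m=1$ gives

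$$t^m\binom m{\le r}\le(1-t)^{-r}\qquad(0<t<1).\tag{2}$$

*Step 1: smoothed inversion.* Let $L$ be binomially distributed with parameters $k$ and $\delta$. We claim that

$$\Big|\mathbb E\Big[(-1)^L\binom mL\Big]\Big|\le\lambda^{k-m}\qquad(m\ge0).\tag{3}$$

Multiplied by $\lambda^{m-k}$, the expectation becomes $\sum_j(-1)^j\binom kj\binom mj\delta^j\lambda^{k+m-2j}$. This is the coefficient of $x^ky^m$ in

$$(\lambda x-\sqrt\delta\,y)^k(\sqrt\delta\,x+\lambda y)^m .$$

That polynomial arises from $x^ky^m$ by a rotation, so both have the same $L^2$-norm on the unit sphere of $\mathbb C^2$. Distinct monomials are orthogonal there. Hence the coefficient has modulus at most one, which proves (3).

Let $v_j:=(-1)^j\Pr(L\ge j)$. Then $v_0=1$, and for $m\ge1$ we have $\sum_jv_j\binom mj=\mathbb E[(-1)^L\binom{m-1}L]$. Moreover,

$$\sum_{A\supseteq B}v_{|A\setminus B|}D_A=\sum_{C\supseteq B}c_C\sum_jv_j\binom{|C\setminus B|}j .$$

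Isolating the term $C=B$ and applying (3) gives

$$|c_B|\le\sum_{A\supseteq B,\ |A\setminus B|\le k}|D_A|+\sum_{C\supsetneq B}|c_C|\,\lambda^{k-|C|}.$$

We sum this over $|B|\le\ell$. By (2), the last terms add up to at most

$$\lambda^k\sum_C|c_C|\lambda^{-2|C|}\cdot\lambda^{|C|}\binom{|C|}{\le\ell}\le M\lambda^k(1-\lambda)^{-\ell}.$$

Choose $k=O(\ell)$ so that this is at most $M(1-\delta)^\ell$, and put $r:=k+\ell$. The sets with $|B|>\ell$ contribute at most $M(1-\delta)^\ell$ to $\sum_B|c_B|$. Hence

$$\sum_B|c_B|\le2M(1-\delta)^\ell+2^r\sum_{|A|\le r}|D_A|.\tag{4}$$

By (2) with $t=d/(d+r)$, the last sum has at most $e^r(1+d/r)^r$ terms. Each is at most $\delta^{-r}\eta$. This proves the second bound in the minimum.

*Step 2: sparsity.* Call $C$ *long* if $|C|>m$, where $m$ is chosen below. Let $\mathcal D$ consist of $\emptyset$ and all subsets of those sets $C$ that have $\alpha_C>0$ and are not long. Let $\mathcal B$ consist of the minimal sets outside $\mathcal D$ that have at most $r$ elements. Then $|\mathcal D|\le s2^m$ and $|\mathcal B|\le d|\mathcal D|$. Put

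$$R:=\sum_{C\text{ long}}(\alpha_C+\beta_C)\binom{|C|}{\le r}.$$

If $A\notin\mathcal D$, every $C\supseteq A$ with $\alpha_C>0$ is long. If also $|A|\le r$, then $A$ contains a member of $\mathcal B$. Therefore

$$\sum_{A\notin\mathcal D,\ |A|\le r}|D_A|\ \le\ R+\binom m{\le r}\sum_{A\in\mathcal B}\sum_{C\supseteq A}\beta_C\ \le\ R+\binom m{\le r}\Big(R+\sum_{A\in\mathcal B}|D_A|\Big).$$

Adding the sets in $\mathcal D$ gives

$$\sum_{|A|\le r}|D_A|\le 2ds\,4^m\delta^{-r}\eta+2\binom m{\le r}R .$$

By (2) with $t=\sqrt\lambda$,

$$\binom m{\le r}R\le M\sup_{j>m}\lambda^{2j}\binom j{\le r}^2\le M\lambda^m(1-\sqrt\lambda)^{-2r}.$$

Choose $m=O(\ell)$ so that the right-hand side is at most $2^{-r-1}M(1-\delta)^\ell$. Substituting into (4) proves the first bound. ∎

For $K\ge1$ we abbreviate

$$\Lambda(K):=\min\{K+\ln s,\ K\ln(e+d/K)\}\ \ge K.$$

We can now state a robust version of the reconstruction theorem of [13]. It recovers each clause with a precision that reflects how often the clause is applicable.

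**Theorem 2.** *There is a constant $c=c(\delta)$ with the following property. Let $\mathbf P$ be $\delta$-uncertain with at most $s$ clauses per effect, and let $\mathbf Q$ be any program of weight at most $W$, where $W\ge1$. Let $0<\varepsilon<1$ and $K:=\ln(nW/\varepsilon)$. If $\Delta(\mathbf P,\mathbf Q)\le e^{-c\Lambda(K)}$, then*

$$\sum_{h,B}|w_{\mathbf P}(h,B)-w_{\mathbf Q}(h,B)|\ \pi_{\mathbf P}(B\subseteq X)\le\varepsilon.\tag{5}$$

*Consequently, $\mathrm{err}_\sigma(\mathbf P,\mathbf Q)\le2\varepsilon/\gamma$ for every $\sigma$ that is $\gamma$-plausible for $\mathbf P$. This remains true if any number of further propositions are set to false.*

*Proof.* Fix $h$, and let $\mu$ be the distribution of $X\cap\mathrm{pa}(h)$ under $\mathbf P$. For subsets $T\subseteq S$ and $C$ of $\mathrm{pa}(h)$, repeated use of (U2) yields

$$\mu(S)\le\delta^{-|T|}\mu(S\setminus T)\qquad\text{and}\qquad\pi_{\mathbf P}(C\subseteq X)\le(1-\delta)^{|C|}.\tag{6}$$

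We apply Lemma 1 to

$$\alpha_C:=w_{\mathbf P}(h,C)\,\pi_{\mathbf P}(C\subseteq X),\qquad \beta_C:=w_{\mathbf Q}(h,C)\,\pi_{\mathbf P}(C\subseteq X).$$

By (U1) and (6), its first assumption holds with $M=W+\ln(1/\delta)$.

For the second, let $g:=f_h^{\mathbf P}-f_h^{\mathbf Q}$. Since $g\ge-W$ and $q_h^{\mathbf P}\ge\delta$,

$$|q_h^{\mathbf Q}-q_h^{\mathbf P}|=q_h^{\mathbf P}\,|e^{g}-1|\ge\frac{\delta\,|g|}{1+W}.$$

Hence $\mathbb E_\mu|g|\le\eta:=2W\Delta/\delta$. For $A\subseteq S$, inclusion–exclusion gives

$$\sum_{T\subseteq A}(-1)^{|T|}g(S\setminus T)=\sum_{A\subseteq C\subseteq S}\big(w_{\mathbf P}(h,C)-w_{\mathbf Q}(h,C)\big).$$

Multiplying by $\mu(S)$ and summing over $S\supseteq A$ turns the right-hand side into $D_A$. The map $(S,T)\mapsto S\setminus T$ is injective on pairs with $T\subseteq A\subseteq S$. So (6) gives $|D_A|\le\delta^{-|A|}\eta$, as required.

Choose $\ell\ge K$ with $\ell=O(K)$ and $3M(1-\delta)^\ell\le\varepsilon/(2n)$. Since $d\le e^K$, the factor multiplying $\eta$ in Lemma 1 is $e^{O(\Lambda(K))}$. For $c$ large enough we obtain $\sum_B|\alpha_B-\beta_B|\le\varepsilon/n$. Summing over $h$ proves (5).

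Finally, couple the two programs independently clause by clause, treating a missing clause as one that never holds. The clause $(h,B)$ can be made to hold in just one program with probability at most $|w_{\mathbf P}(h,B)-w_{\mathbf Q}(h,B)|$.

Suppose the resulting pairs of worlds differ, and let $h$ be the first proposition in a topological order where they do. Then some clause $(h,B)$ holds in just one program, and $B\subseteq X$ or $B\subseteq X^\sigma$ under $\mathbf P$. The latter event depends only on earlier clauses and has probability at most $(1+1/\gamma)\,\pi_{\mathbf P}(B\subseteq X)$. A union bound and (5) give the claim. Setting further propositions to false only shrinks $X^\sigma$, so the bound persists. ∎

Next, we show that this much accuracy is needed. The idea is to make the intersection $S\cap T$ in (1) have a size that is almost never observed. We then hide a difference there, using a polynomial with zeros of high order at the observed sizes. Polynomials that are small wherever the data can see them also underlie the lower bounds for population recovery [4].

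**Theorem 3.** *Let $k\ge2$ be even, $m\ge2^{30}k$ and $r\ge1$. There are two $\frac14$-uncertain programs $\mathbf P_\pm$ on the propositions $a,b,x_1,\dots,x_m,y_1,\dots,y_r$ with*

$$\mathrm{TV}(\pi_{\mathbf P_+},\pi_{\mathbf P_-})\le r\,(k/m)^{k/2}.$$

*They have the same class dependency graph, at most $m$ parents per proposition and at most $2k+1$ causes per clause. The intervention $\sigma=\mathrm{do}(\neg a,b)$ is $\frac14$-plausible for both, and the following hold.*

1. *Their answers to the query $\pi(\neg y_1\mid a,\neg b,\neg y_1,\mathrm{do}(\neg a,b))$ differ by at least $2^{-11k}$, and $\mathrm{err}_\sigma(\mathbf P_+,\mathbf P_-)\ge2^{-12k}$.*
2. *If $r\ge2^{23k}$, then $\mathrm{err}_\sigma(\mathbf P_+,\mathbf P_-)\ge\frac1{16}$.*

*Proof.* Both programs contain the clauses

$$0.5::a\qquad0.5::b\qquad0.5::x_i\leftarrow a\qquad0.5::x_i\leftarrow b\qquad(1\le i\le m).$$

For $S\subseteq\{x_1,\dots,x_m\}$ put $t:=|S|/m$ and

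$$g(S):=4^{-k}\,t\,\big(t-\tfrac12\big)^k\big(t-\tfrac34\big)^k\ \ge0 .$$

Substitute $t=\frac1m\sum_ix_i$ and expand, using $x_i^2=x_i$. This gives $g(S)=\sum_{B\subseteq S}g_B$, where $g_B=0$ for $|B|>2k+1$ and

$$\sum_B|g_B|\le4^{-k}\big(\tfrac32\big)^k\big(\tfrac74\big)^k\le\tfrac12 .$$

In $\mathbf P_\pm$ we set $w(y_j,B):=\max\{\pm g_B,0\}$ for every $j$. In both programs we then add $\frac14$ to $w(y_j,\emptyset)$ and $\frac1{4m}$ to each $w(y_j,\{x_i\})$.

Write $f^\pm$ and $q^\pm$ for the resulting functions of $y_j$. Then $f^+-f^-=g$ and $f^\pm\le1$, so (U1) holds with $\delta=\frac14$. The common graph has three layers, so (U2) holds too. Since $a$ and $b$ are independent fair sources, $\sigma$ is $\frac14$-plausible.

*Observations.* Given $a$ and $b$, the $x_i$ are independent and true with a common probability $p\in\{0,\frac12,\frac34\}$. If $p=0$, then $g(S)=0$. Otherwise $g(S)\le|t-p|^k$, and Hoeffding's inequality gives

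$$\mathbb E\,g(S)\le\int_0^\infty 2k\,u^{k-1}e^{-2mu^2}\,du=\frac{2\,(k/2)!}{(2m)^{k/2}}\le\rho:=(k/m)^{k/2}\le2^{-15k}.$$

As $|q^+-q^-|\le g$, the two distributions differ by at most $r\rho$.

*Counterfactuals.* Condition on $a\wedge\neg b$ in the actual world, an event of probability $\frac14$. The sets $S$ and $T$ of true $x_i$ in the two worlds come from different clauses. Hence they are independent and uniform, and each $x_i$ lies in $S\cap T$ with probability $\frac14$.

With probability at least $1-2e^{-m/32}\ge\frac34$, we have $\frac18\le|S\cap T|/m\le\frac38$. In that case

$$g(S\cap T)\ge\tfrac18\big(\tfrac3{256}\big)^k\ge\theta:=2^{-9k}.\tag{7}$$

Let $J_\pm$ be the probability, given $S$ and $T$, that $y_j$ is false in both worlds. Then $\frac14\le J_\pm\le1$, and (1) yields

$$J_+-J_-=J_-\big(e^{g(S\cap T)-g(S)-g(T)}-1\big)\ge\tfrac14g(S\cap T)-g(S)-g(T).\tag{8}$$

Therefore $\mathbb EJ_+-\mathbb EJ_-\ge\frac3{16}\theta-2\rho\ge\theta/8$. The answers to the query are $\mathbb EJ_\pm/\mathbb E\,q^\pm(S)$. Since $q^+\le q^-\le1$, they differ by at least $\theta/8\ge2^{-11k}$. Removing the conditioning gives $\mathrm{err}_\sigma\ge\theta/32\ge2^{-12k}$. This proves the first claim.

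For the second, Markov's inequality gives $\Pr(g(S)+g(T)>\theta/8)\le16\rho/\theta\le\frac14$. By (7) and (8), with probability at least $\frac12$ we have $J_+-J_-\ge2^{-11k}$. Fix such $S$ and $T$.

The number of $y_j$ that are false in both worlds is binomial with parameters $r$ and $J_\pm$. By Chebyshev's inequality, it falls on the wrong side of $r(J_++J_-)/2$ with probability at most $2^{22k}/r\le\frac14$. So the two conditional distributions have distance at least $\frac12$. Both programs give the same joint distribution to the two copies of $a$, $b$ and the $x_i$. Hence $\mathrm{err}_\sigma\ge\frac14\cdot\frac12\cdot\frac12$. ∎

**Remark 1.** The programs $\mathbf P_\pm$ lie in the fragment of [13], and every assignment to the parents of a proposition has positive probability. So their exact distributions determine them. Further, the bound $r\rho$ holds for each fixed value of $a$ and $b$. Hence randomised trials on $a$ and $b$ are subject to the same bound as observations.

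To count observations, we need a learner with small misfit. A standard argument provides one, even though a proposition may have $2^d$ clauses.

**Lemma 2.** *Let $\mathbf P$ have weight at most $W$, where $W\ge1$, and let $0<\eta<1$. From $O(W^2n^2d/\eta^4)$ independent observations one can find a program $\mathbf Q$ of weight at most $W$ such that $\Delta(\mathbf P,\mathbf Q)\le\eta$ with probability at least $\frac23$.*

*Proof.* For each $h$, minimise the empirical mean of the loss

$$e^{-f_h(X)}+\mathbf 1[h\notin X]\,f_h(X)$$

over all $w(h,\cdot)\ge0$ with sum at most $W$. The loss is $1$-Lipschitz in $f_h\ge0$, and $f_h$ is linear in $D\le2^d$ features with values in $\{0,1\}$. For such a problem, the minimiser on $N$ samples has expected excess risk at most $2W\sqrt{2\ln(2D)/N}$ [16, Theorem 26.3, Lemmas 26.9 and 26.11]. This is at most $4W\sqrt{d/N}$.

Writing $q=q_h^{\mathbf P}(X)$ and $q'=q_h^{\mathbf Q}(X)$, the excess risk equals

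$$\mathbb E\big[q'-q+q\ln(q/q')\big]\ge\tfrac12\,\mathbb E(q-q')^2,$$

because $x\ln x$ has second derivative at least one on $(0,1]$. Markov's inequality and a union bound give $\Pr(\Delta>\eta)\le8nW\sqrt{d/N}/\eta^2$. ∎

Now fix $\delta\le\frac14$. A learner receives $G$ and independent observations of a hidden $\delta$-uncertain program $\mathbf P$ with at most $s$ clauses per effect. It **succeeds** if it returns a program $\mathbf Q$ with $\mathrm{err}_\sigma(\mathbf P,\mathbf Q)\le\varepsilon$ for all $\sigma$ that are $\varepsilon$-plausible for $\mathbf P$. Let $N(n,d,s,\varepsilon)$ be the least number of observations with which some learner succeeds with probability at least $\frac23$, for all such $G$ and $\mathbf P$.

**Corollary 1.** *Let $n\ge3$, $1\le d\le n$, $s\ge1$ and $0<\varepsilon\le\frac1{100}$, and put $K:=\ln(n/\varepsilon)$. Then*

$$\ln N(n,d,s,\varepsilon)=\Theta\big(\min\{K+\ln s,\ K\ln(e+d/K)\}\big).$$

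*If success is only required for one-sided interventions, the right-hand side becomes $\Theta(K)$. In particular, for fixed $\varepsilon$ and unrestricted $d$ and $s$, the two sample complexities are $n^{\Theta(\log n)}$ and $n^{\Theta(1)}$.*

*Proof.* Write $\Lambda=\Lambda(K)$. For the upper bounds, use Lemma 2 with $W=\ln(1/\delta)$. By Theorem 2, applied with accuracy $\varepsilon^2/2$, a misfit of $e^{-O(\Lambda)}$ suffices. For one-sided interventions, a misfit of $\varepsilon^2/(2n)$ suffices by Theorem 1.

For the lower bounds we use the following fact. Suppose that two admissible programs have $\mathrm{err}_\sigma>2\varepsilon$, where $\sigma$ is $\varepsilon$-plausible for both. A successful learner tells them apart, so $N\cdot\mathrm{TV}\ge\frac13$, where $\mathrm{TV}$ is the distance between their observational distributions.

We first show $\ln N=\Omega(K)$, using only facts and the empty intervention. Comparing the empty program with a single fact of probability $3\varepsilon$ gives $N\ge1/(9\varepsilon)\ge\varepsilon^{-1/2}$.

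Next, the Gilbert–Varshamov bound provides $e^{\Omega(n)}$ subsets of $V$ whose pairwise symmetric differences have at least $n/4$ elements. For each subset, give its members facts of probability $1/n$. The resulting distributions have pairwise distance at least $1-e^{-1/8}>2\varepsilon$. An observation carries at most $\ln(en)$ nats of information about the subset, since each proposition is true with probability at most $1/n$. Fano's inequality [6] gives $N=\Omega(n/\ln n)$. Together, these bounds give $\ln N=\Omega(K)$.

It remains to treat the case $\Lambda>c_0K$, where $c_0$ is a sufficiently large absolute constant. Then $d/K$, $n$ and $K$ are all large. Let $k$ be the largest even number that is at most $K/50$, and put

$$m:=\big\lfloor k\,e^{\Lambda/(8K)}\big\rfloor,\qquad r:=\lfloor n/3\rfloor .$$

We have $2^{30}k\le m\le K(e+d/K)^{1/8}\le d/3$. So Theorem 3 applies, and we pad its programs with isolated propositions. They are admissible, since the number of clauses per effect is at most

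$$\binom m{\le3k}\le(m/k)^{3k}\le e^{\Lambda/2}\le e^{\Lambda-K}\le s .$$

As $\max\{n,1/\varepsilon\}\ge e^{K/2}\ge2^{36k}$, we have $r\ge2^{23k}$ or $2^{-12k}>2\varepsilon$. In both cases $\mathrm{err}_\sigma(\mathbf P_+,\mathbf P_-)>2\varepsilon$. Hence

$$\ln N\ge\frac k2\ln\frac mk-\ln n\ge\frac{\Lambda}{1800}-K=\Omega(\Lambda).\qquad∎$$

**Remark 2.** Some assumption like uncertainty is necessary. In the programs of the introduction, replace the clauses for $\mathit{relief}$ by

$$0.5::x_i\leftarrow a\qquad0.5::x_i\leftarrow b\qquad0.5::\mathit{relief}\leftarrow x_i\qquad(1\le i\le m).$$

Now $\mathit{relief}$ differs from $a\vee b$ with probability at most $(3/4)^m$, which also bounds the distance between the two distributions. The answer of $\mathbf P_1$ is still $0.5$, while that of $\mathbf P_2$ tends to one. So a single query needs $2^{\Omega(n)}$ observations, although there are only $O(n)$ clauses, all of probability $0.5$. By Theorem 1 and Lemma 2, the plausible one-sided counterfactuals of these programs need only polynomially many.

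## 4 Conclusion

The counterfactuals of positive programs survive imperfect learning, but at a price that depends on the question. Asking what would have happened with a cause *as well*, or *without* it, requires polynomially many observations. Asking about one cause *instead of* another requires $n^{\Theta(\log n)}$ for uncertain programs, and can require exponentially many for others. If the hidden program is uncertain and has polynomial size, the gap closes. Every positive program of polynomial weight that fits the distribution to a suitable inverse-polynomial accuracy then has nearly the right counterfactuals for plausible interventions, however it was learned.

Our results concern the number of observations, and we leave open whether the polynomial bounds can be attained in polynomial time. We also do not know whether (U2) can be dropped on arbitrary graphs. Finally, the superpolynomial bound at constant accuracy concerns the joint distribution of the two worlds. For a single query with evidence of constant probability, Theorem 3 gives a bound whose exponent grows like $\log(1/\varepsilon)$, and it would be interesting to know whether the exponent must also grow with $n$.
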